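\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\deq}{\mathrel{\mathop:}=}

\title{A Short Proof of the Global Rate of Convergence of\\ Randomised Subspace Gauss-Newton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high-probability $\mathcal{O}(\epsilon^{-2})$ complexity bound of Cartis, Fowkes and Shao for the Randomised Subspace Gauss-Newton (R-SGN) method. The usual counting of iteration types is replaced by one inequality for a potential, which combines the objective gap with the absolute logarithm of the scaled trust-region radius. The proof requires each sketch to be accurate with probability above $c/(c+1)$, where one increase of the radius undoes $c$ decreases. For $c=1,2$ this gives the original theorem in full. For $c\geq 3$ the original statement is false: an example shows that $c/(c+1)$ cannot be lowered for any $c$.
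\end{abstract}

\section{Introduction}

Consider the nonlinear least-squares problem
\begin{align}
\min_{x\in\R^d} f(x)=\tfrac12\|r(x)\|^2, \label{eq:nls}
\end{align}
where $r:\R^d\to\R^n$ has Jacobian $J(x)$, so that $\nabla f(x)=J(x)^Tr(x)$. Norms are Euclidean or spectral, and $f^*\deq\inf f\geq0$. At an iterate $x_k$, the R-SGN method of \citet{cfs} draws a random matrix $S_k\in\R^{l\times d}$ with $l<d$, and looks for a step $S_k^Ts$ using the model
\begin{align}
m_k(s)\deq\tfrac12\|r(x_k)+J(x_k)S_k^Ts\|^2=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle,\qquad s\in\R^l. \label{eq:model}
\end{align}
Here $g_k\deq S_k\nabla f(x_k)$ and $B_k\deq S_kJ(x_k)^TJ(x_k)S_k^T\succeq0$. A trust region restricts $s$. Its radius is multiplied by $\gamma_1<1$ when the step is rejected, and by $\gamma_1^{-c}$ when it is accepted.

Suppose that, with probability at least $1-\delta_S$, the sketch is bounded and retains a fraction $1-\epsilon_S$ of $\|\nabla f(x_k)\|^2$. Theorem~1 of \citet{cfs} asserts that if $(1-\delta_S)(1-\delta_1)>c_2$, then
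\begin{align}
N=\frac{1}{(1-\delta_S)(1-\delta_1)-c_2}\,\mathcal{O}\!\left(\frac{f(x_0)-f^*}{(1-\epsilon_S)\epsilon^2}\right),\qquad c_2\deq\frac{c+2}{2c+2}, \label{eq:original}
\end{align}
iterations give $\min_{k\le N}\|\nabla f(x_k)\|\leq\epsilon$ with probability at least $1-e^{-\delta_1^2(1-\delta_S)N/2}$.

We prove this statement from first principles, with explicit constants and with $c_2$ replaced by
\[
q\deq\frac{c}{c+1}.
\]
For $c=1$ this lowers the threshold from $3/4$ to $1/2$, and for $c=2$ the two thresholds coincide. For $c\geq3$ we have $q>c_2$, so our hypothesis is stronger than the original one. This is unavoidable: we show that when $1-\delta_S<q$, the gradients can stay bounded away from zero forever with positive probability.

\section{Related Work and Motivation}

The bound \eqref{eq:original} is stated without proof in \citet{cfs}. The companion paper \citep[Theorem~2.1]{cfslong}, see also \citet{shao}, proves a version with a capped radius and the threshold $1-c/(c+1)^2$. That threshold equals $c_2$ when $c=1$ and exceeds $q$ for every $c$. The proof extends the counting analysis of \citet{cs}, in which iterations are sorted by whether the model is accurate, whether the step is accepted and whether the step size is large. The sizes of these classes are then bounded in terms of one another.

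The shortest such argument that we know for the R-SGN update rule is that of \citet[Section~3]{jsx}, developed for step search with noisy oracles. It treats $c=1$, where it already reaches the threshold $1/2$, by combining three counting lemmas with the Azuma--Hoeffding inequality. General increase and decrease factors are handled by \citet{grvz18} and \citet{sx}. However, their trust-region methods enlarge the radius only if it is at most a fixed multiple of the norm of the model gradient, and R-SGN has no such test.

Potential functions have also been used before. \citet{bcms} combine the objective with the squared radius, and control the radius by a separate renewal-reward argument. Closer to our choice is the drift analysis of evolution strategies by \citet{aag}, see also \citet{mfsa}, whose potential adds logarithmic penalties for step sizes that are too small or too large. The idea of a two-sided logarithmic penalty comes from that work.

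Here, we observe that for R-SGN such a penalty makes the counting unnecessary. A single pathwise inequality, valid for all $c$, telescopes to the required bound. The other two ingredients are standard, and we prove both: the basic trust-region estimate \citep{cgt}, and Chernoff's argument for conditional probabilities, as used by \citet{grvz15}. Our counterexample is in the spirit of \citet{hz}, who prove non-convergence results for probabilistic direct search and ask for analogues for trust-region and subspace methods.

\section{The R-SGN Algorithm}

The method is recalled in Algorithm~\ref{alg:rsgn}. For a fixed $c_1>0$, the step may be any $s_k\in\R^l$ with
\begin{align}
\|s_k\|\leq\Delta_k\qquad\text{and}\qquad f(x_k)-m_k(s_k)\geq c_1\|g_k\|\min\left(\Delta_k,\frac{\|g_k\|}{\|B_k\|}\right). \label{eq:cauchy}
\end{align}
Its quality is measured by
\begin{align}
\rho_k\deq\frac{f(x_k)-f(x_k+S_k^Ts_k)}{f(x_k)-m_k(s_k)}. \label{eq:rho}
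\end{align}
If $g_k=0$, we take $s_k=0$ and allow either update of the radius. In all cases $f(x_{k+1})\leq f(x_k)$. Each iteration costs one sketched Jacobian and one new evaluation of $r$.

\begin{algorithm}[ht]
\caption{R-SGN with trust region \citep{cfs}}\label{alg:rsgn}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\R^d$, $\Delta_0>0$, $\eta,\gamma_1\in(0,1)$, an integer $c\geq1$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw $S_k$ and find $s_k$ satisfying \eqref{eq:cauchy}.
\IF{$\rho_k\geq\eta$}
\STATE $x_{k+1}=x_k+S_k^Ts_k$ and $\Delta_{k+1}=\gamma_1^{-c}\Delta_k$ \quad(successful iteration)
\ELSE
\STATE $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$ \quad(unsuccessful iteration)
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{A global rate of convergence via a potential}

Our assumptions on the residual and the sketches are those of \citet{cfs}, with the conditioning made explicit. Let $\mathcal{F}_k$ denote the history of the algorithm before $S_k$ is drawn.

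\begin{assumption}\label{A1}
The maps $r$ and $J$ are Lipschitz on $\R^d$, with constants $L_r>0$ and $L_J\geq0$ respectively.
\end{assumption}

\begin{assumption}\label{A2}
There are $\epsilon_S,\delta_S\in(0,1)$ and $S_{\max}>0$ such that, for every $k$, the inequalities
\begin{align}
\|S_k\nabla f(x_k)\|^2\geq(1-\epsilon_S)\|\nabla f(x_k)\|^2\qquad\text{and}\qquad\|S_k\|\leq S_{\max} \label{eq:true}
\end{align}
hold together with probability at least $p\deq1-\delta_S$, conditionally on $\mathcal{F}_k$.
\end{assumption}

Set $T_k=1$ if \eqref{eq:true} holds, and $T_k=0$ otherwise. Given a tolerance $\epsilon>0$, define the constants
\begin{align*}
\sigma&\deq\sqrt{1-\epsilon_S}\,\epsilon, & M&\deq\big(L_r^2+L_J\|r(x_0)\|\big)S_{\max}^2,\\
\bar\Delta&\deq\min\big(1,2c_1(1-\eta)\big)\,\sigma/M, & h&\deq\eta c_1\sigma\gamma_1^{c+1}\bar\Delta,
\end{align*}
and the potential
\begin{align}
\Phi_k\deq\frac{f(x_k)-f^*}{h}+\frac{|u_k|}{c+1}\geq0,\qquad\text{where}\quad u_k\deq1+\log_{1/\gamma_1}\frac{\Delta_k}{\bar\Delta}. \label{eq:phi}
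\end{align}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $\epsilon>0$, and that $\delta_1\in(0,1)$ satisfies $(1-\delta_S)(1-\delta_1)>q$. Then for every integer
\begin{align}
N\geq\frac{\Phi_0}{(1-\delta_S)(1-\delta_1)-q}, \label{eq:N}
\end{align}
the iterates of Algorithm~\ref{alg:rsgn} satisfy
\[
\Prob\Big(\min_{k\leq N}\|\nabla f(x_k)\|\leq\epsilon\Big)\geq1-e^{-\frac{\delta_1^2}{2}(1-\delta_S)N}.
\]
\end{theorem}

Note that $h$ is a constant multiple of $\sigma^2=(1-\epsilon_S)\epsilon^2$, while $|u_0|$ grows only logarithmically in $1/\sigma$. Hence, unless $x_0$ is already a minimiser,
\[
\Phi_0=\mathcal{O}\!\left(\frac{f(x_0)-f^*}{(1-\epsilon_S)\epsilon^2}\right)\qquad\text{as }\epsilon\to0.
\]
Thus Theorem~\ref{thm:main} gives \eqref{eq:original}, for both iterations and evaluations, whenever $q\leq c_2$, that is, for $c=1,2$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

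We start with the usual trust-region estimate.

\begin{lemma}\label{lem:tr}
Let $\|\nabla f(x_k)\|>\epsilon$ and $T_k=1$.
\begin{enumerate}
\item[(a)] If iteration $k$ is successful, then $f(x_k)-f(x_{k+1})\geq\eta c_1\sigma\min(\Delta_k,\bar\Delta)$.
\item[(b)] If $\Delta_k\leq\bar\Delta$, then iteration $k$ is successful.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:true} and $\|J(x_k)\|\leq L_r$, we have $\|g_k\|\geq\sigma$ and $\|B_k\|\leq M$. Since $\bar\Delta\leq\sigma/M$, condition \eqref{eq:cauchy} gives $f(x_k)-m_k(s_k)\geq c_1\sigma\min(\Delta_k,\bar\Delta)$, and (a) follows.

Let $w=S_k^Ts_k$ and $v=r(x_k+w)-r(x_k)$. Assumption~\ref{A1} gives $\|v\|\leq L_r\|w\|$ and $\|v-J(x_k)w\|\leq\frac12L_J\|w\|^2$. Also $\|w\|\leq S_{\max}\Delta_k$ and $\|r(x_k)\|\leq\|r(x_0)\|$, so
\[
f(x_k+w)=f(x_k)+\langle r(x_k),v\rangle+\tfrac12\|v\|^2\leq f(x_k)+\langle g_k,s_k\rangle+\tfrac12M\Delta_k^2\leq m_k(s_k)+\tfrac12M\Delta_k^2.
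\]
For $\Delta_k\leq\bar\Delta$ this yields $1-\rho_k\leq M\Delta_k/(2c_1\sigma)\leq1-\eta$, which is (b).
\end{proof}

The next lemma takes the place of the counting. It says that an accurate sketch either reduces the objective by $h$ or moves $u_k$ towards zero.

\begin{lemma}\label{lem:phi}
If $\|\nabla f(x_k)\|>\epsilon$, then $\Phi_k-\Phi_{k+1}\geq T_k-q$.
\end{lemma}

\begin{proof}
We have $u_{k+1}=u_k+c$ after a success and $u_{k+1}=u_k-1$ otherwise. So the second term of \eqref{eq:phi} rises by at most $q$, while the first never rises. This settles $T_k=0$. For $T_k=1$ we need a decrease of $1-q=1/(c+1)$.
\begin{itemize}
\item If the iteration is unsuccessful, then $u_k>1$ by Lemma~\ref{lem:tr}(b), so $|u_k|$ falls by $1$.
\item If it is successful and $u_k\leq-c$, then $|u_k|$ falls by $c\geq1$.
\item If it is successful and $u_k>-c$, then $\Delta_k>\gamma_1^{c+1}\bar\Delta$. By Lemma~\ref{lem:tr}(a) the first term falls by at least $1$, and the second rises by at most $q$.\qedhere
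\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E_N$ be the event that $\|\nabla f(x_k)\|>\epsilon$ for all $k\leq N$. On $E_N$, summing Lemma~\ref{lem:phi} and using $\Phi_N\geq0$ gives $\sum_{k<N}T_k\leq qN+\Phi_0$. For $\lambda>0$, Assumption~\ref{A2} gives $\E[e^{-\lambda T_k}\mid\mathcal{F}_k]\leq1-p+pe^{-\lambda}$. By Markov's inequality and successive conditioning,
\begin{align}
\Prob(E_N)\leq e^{\lambda(qN+\Phi_0)}\,\E\Big[e^{-\lambda\sum_{k<N}T_k}\Big]\leq e^{\lambda(qN+\Phi_0)}\big(1-p+pe^{-\lambda}\big)^N. \label{eq:tail}
\end{align}
Take $\lambda=\delta_1$. By \eqref{eq:N}, $qN+\Phi_0\leq p(1-\delta_1)N$. Moreover, $1-p+pe^{-\delta_1}\leq1-p(\delta_1-\delta_1^2/2)\leq e^{-p(\delta_1-\delta_1^2/2)}$. Hence
\[
\Prob(E_N)\leq\exp\!\big(pN[\delta_1(1-\delta_1)-\delta_1+\delta_1^2/2]\big)=e^{-\delta_1^2pN/2}.\qedhere
\]
\end{proof}

The same proof applies when the radius is capped at some $\Delta_{\max}\geq\Delta_0$, as in \citet{cfslong}. One replaces $\bar\Delta$ by $\min(\bar\Delta,\Delta_{\max})$. A success then raises $u_k$ by an amount in $[0,c]$, and by exactly $c$ when $u_k\leq-c$, which is all that Lemma~\ref{lem:phi} uses.

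\subsection{Discussion on the probability threshold}

This subsection is not needed for Theorem~\ref{thm:main}. It explains why $c_2$ must be replaced when $c\geq3$. An inaccurate sketch can produce a successful step that does little except enlarge the radius, and $c$ accurate sketches are then spent on shrinking it again. In the example below, this happens repeatedly. We keep the notation $E_N$, and write
\[
D\deq q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]

\begin{theorem}\label{thm:lower}
Fix $\eta,\gamma_1,\epsilon_S,p\in(0,1)$, $c_1\in(0,\frac12]$ and an integer $c\geq1$. There are a problem \eqref{eq:nls}, initial data $x_0,\Delta_0$, and independent, identically distributed sketches satisfying Assumptions \ref{A1} and \ref{A2}, such that the following hold for every $\epsilon\in(0,1]$ and every rule for choosing steps that obeys \eqref{eq:cauchy}.
\begin{enumerate}
\item[(a)] If $p<q$, then with positive probability $\|\nabla f(x_k)\|>1$ for all $k$.
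\item[(b)] If $N$ is a positive multiple of $c+1$, then $\Prob(E_N)\geq e^{-DN}/(N+1)^2$.
\end{enumerate}
\end{theorem}

The condition $c_1\leq\frac12$ ensures that admissible steps exist, since the Cauchy point is then one.

\begin{proof}
Let $A=2/(\eta c_1)>1$. Write $x=(t,y,z)\in\R\times\R^2\times\R^2$, and take
\[
r(x)=(A+\sin t,\;y)\in\R^3,\qquad x_0=(0,y_0,0)\text{ with }\|y_0\|=1,\qquad\Delta_0=A.
\]
Assumption~\ref{A1} holds, and $f(x_0)-f^*=\frac12(A^2+1)-\frac12(A-1)^2=A$. Draw $S_k\in\R^{3\times5}$ independently, with
\[
S_kx=\begin{cases}(t,y)&\text{with probability }p\quad\text{(type I)},\\ (\langle a_k,y\rangle,z)&\text{with probability }1-p\quad\text{(type II)},\end{cases}
\]
where $a_k$ is uniform on the unit circle. Both types have orthonormal rows. Since $f$ does not depend on $z$, type I preserves the norm of every gradient. So Assumption~\ref{A2} holds with $S_{\max}=1$.

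Let $W_0=0$, and let $W_{k+1}-W_k$ equal $-1$ if $S_k$ has type I and $c$ if it has type II. We claim that almost surely, as long as this random walk has remained nonnegative,
\begin{align}
t_k=0,\qquad y_k\neq0,\qquad\Delta_k=A\gamma_1^{-W_k}. \label{eq:stuck}
\end{align}
This holds for $k=0$. Suppose that it holds for $k$ and that $W_k\geq0$, so that $\Delta_k\geq A$.
\begin{itemize}
\item For type I, we have $g_k=(A,y_k)$ and $B_k=I$. By \eqref{eq:cauchy} the predicted decrease is at least $c_1A^2=2A/\eta$, while the actual decrease is at most $f(x_0)-f^*=A$. The step is rejected.
\item For type II, almost surely $a_k$ is neither orthogonal nor parallel to $y_k$. Then $g_k=(\langle a_k,y_k\rangle,0,0)\neq0$. The step leaves $t$ unchanged and $r$ is affine in $(y,z)$, so $\rho_k=1$. The step is accepted, and $y_{k+1}\in y_k+\R a_k$ is nonzero.
\end{itemize}
This proves \eqref{eq:stuck} by induction. Since $t_k=0$ implies $\|\nabla f(x_k)\|\geq A>1$, it remains to bound from below the probability that the walk stays nonnegative.

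(a) The increments have mean $(c+1)(q-p)>0$, so $W_k\to\infty$ almost surely by the strong law of large numbers. Hence $\Prob(\inf_kW_k\geq-cm)>0$ for some integer $m\geq1$. Requiring the first $m$ sketches to have type II gives
\[
\Prob(W_k\geq0\text{ for all }k)\geq(1-p)^m\,\Prob\big(\inf_kW_k\geq-cm\big)>0.
\]

(b) Let $N=(c+1)m$. Then
\[
\Prob(W_N=0)=\binom Nm p^{cm}(1-p)^m=e^{-DN}\binom Nm q^{cm}(1-q)^m\geq\frac{e^{-DN}}{N+1},
\]
because $m$ is the mode of the binomial distribution with parameters $N$ and $1-q$. The sequences of increments with $W_N=0$ are equally likely. Each has a cyclic shift whose partial sums are all nonnegative, obtained by starting at a minimum of the walk. So at least a fraction $1/N$ of them keep the walk nonnegative.
\end{proof}

For $c\geq3$, part (a) with any $p\in(c_2,q)$ contradicts \eqref{eq:original}. For instance, $c=3$, $\delta_S=0.3$ and $\delta_1=0.1$ give $(1-\delta_S)(1-\delta_1)=0.63>5/8=c_2$, and yet $p=0.7<3/4=q$.

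The only parameters admitted by \eqref{eq:original} that we have not yet discussed have $c\geq3$ and $p(1-\delta_1)\leq q\leq p$. These can also be decided from \eqref{eq:tail} and Theorem~\ref{thm:lower}. If $p>q$, the choice $\lambda=\log\big(p/(c\delta_S)\big)>0$ in \eqref{eq:tail} gives
\[
\Prob(E_N)\leq e^{\lambda\Phi_0-DN}.
\]
When $\delta_1^2p/2<D$, the probability claimed in \eqref{eq:original} is therefore attained for all $N\geq\lambda\Phi_0/(D-\delta_1^2p/2)$. This is the bound \eqref{eq:original} with a different prefactor, depending only on $c$, $\delta_S$ and $\delta_1$. When $\delta_1^2p/2>D$, which includes the case $p=q$, part (b) and the monotonicity of $\Prob(E_N)$ in $N$ show that the claimed probability fails in the example for all large $N$. Among these remaining parameters, we leave only the boundary case $\delta_1^2p/2=D$ undecided.

\section{Conclusions}

The global rate of R-SGN follows from the inequality $\Phi_k-\Phi_{k+1}\geq T_k-c/(c+1)$ and one application of Markov's inequality. This proves the theorem of \citet{cfs} for $c=1,2$ and corrects it for $c\geq3$. For every $c$, both the probability threshold and the exponential rate that the argument yields are the best possible under Assumptions \ref{A1} and \ref{A2}.

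\end{document}
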